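\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ier}{\textup{IER}}
\newcommand{\alg}[1]{\textup{\texttt{#1}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Exact Tests and Sharp Detection Thresholds\\ for Graph Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghoshdastidar and von Luxburg proposed two asymptotic tests for comparing populations of $m$ large random graphs with edge probability matrices $P$ and $Q$. The first needs $m\geq2$. The second handles $m=1$, but its guarantee is for a statistic that involves the unknown $P$ and $Q$, and it requires a spectral signal-to-noise ratio above $4$.

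We construct a polynomial-time test that uses only the data and has finite-sample level for all $m\geq1$. It detects every alternative covered by their first result. It also detects a difference of any rank, at any sparsity, once the spectral signal-to-noise ratio exceeds $1$, provided that the rows of $P-Q$ are small relative to its norm. The constant $1$ is optimal. For $m=1$ and maximum degree above the logarithmic scale, a second test removes the condition on the rows, and we find the exact amount by which large rows raise the worst-case threshold. As a consequence, we obtain the sharp constant in the minimax spectral separation of sparse graphs with diverging degrees, and attain it without knowing the sparsity.
\end{abstract}

\section{Introduction}

Studies of brain connectivity or gene regulation often have to decide whether two groups of networks differ when each group contains very few networks, sometimes only one. Three things are wanted from a test in this situation. It should be computable from the data, it should keep its level whatever the underlying model, and it should detect differences as small as any test can. We study these requirements for graphs with independent edges on a common set of $n$ vertices, where $m$ graphs are drawn with edge probabilities $P$ and another $m$ with edge probabilities $Q$.

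Our starting point is the work of \citet{GL}, who give a Frobenius norm test for $m\geq2$ and a Tracy--Widom test for $m=1$. Both are calibrated asymptotically, and the second is analysed only with the true edge variances in hand. The theory for entrywise norms has since been extended by \citet{Chatterjee} and \citet{Dan}. Less is known for the spectral norm, which remains informative at $m=1$. When all probabilities are at most $\delta$, \citet{GGCL} find the minimax separation $\sqrt{n\delta/m}$ up to a logarithmic factor. They remove the logarithm with a test that knows $\delta$, and ask whether an adaptive optimal test exists (Section 5.2 of the preprint). \citet{Jin} use signed four-cycles in degree-corrected mixed-membership models with a fixed number of communities. They prove consistency when $\|P-Q\|_2^2/(\|P\|_2+\|Q\|_2)\to\infty$, and impossibility when this ratio tends to zero. None of these results locates the threshold.

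Sharp thresholds are known for structured signals in related problems. Long cycles attain the threshold of the two-community block model \citep{MNS,BM}, and self-avoiding walks do so for a rank-one signal in noise of constant variance \citep{HS,DHS}. \citet{SM} treat inhomogeneous graphs whose degrees, rank and eigenvector coherence are all $n^{o(1)}$. \citet{BCSV} obtain explicit transitions for low-rank signals in isotropic or block-structured noise. In two-sample testing, however, $P-Q$ may have full rank, and the variances form an arbitrary matrix that cannot be estimated. We make three contributions.
\begin{enumerate}
\item We give a test of finite-sample level, with a non-asymptotic power bound in each even Schatten norm (Theorem~\ref{thm_cycle}). Order two contains the power guarantee of the Frobenius test of \citet{GL}. Order $\log n$ gives the optimal constant $1$ in the spectral norm, under a condition on the rows of $P-Q$ (Corollary~\ref{cor_spec} and Theorem~\ref{thm_lower}).
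\item For $m=1$, we show that large rows really do make the problem harder, and we determine the worst-case threshold as a function of their size (Theorems~\ref{thm_bethe} and~\ref{thm_hidden}).
\item We find the constant in the minimax problem of \citet{GGCL} when $n\delta\to\infty$, and answer their question on adaptivity in that regime (Corollary~\ref{cor_minimax}).
\end{enumerate}
The main new tool is a H\"older-type inequality for closed walks with prescribed self-intersections (Lemma~\ref{lem_trace}). It takes the place of the low-rank structure used in earlier analyses of cycle counts.

\textbf{Notation.~} Limits are taken as $n\to\infty$, and all parameters may depend on $n$ unless they are said to be fixed. For a matrix $M$ with rows $M_i$, we write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\|M\|_{(k)}$ for the Schatten norm, that is, the $\ell_k$ norm of the singular values. We also set $[M]_k=(\sum_i\|M_i\|^k)^{1/k}$, where $\|\cdot\|$ is the Euclidean norm. For $k\geq2$ we have $[M]_k\leq\|M\|_{(k)}$, since the diagonal of $MM^T$ is majorised by its eigenvalues. The entrywise product is denoted by $\circ$.

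\section{Problem Statement}
\label{sec_problem}

Let $P,Q\in[0,1]^{n\times n}$ be symmetric with zero diagonal. A graph has law $\ier(P)$ if each edge $ij$ is present independently with probability $P_{ij}$. We observe independent graphs $G_1,\ldots,G_m\sim\ier(P)$ and $H_1,\ldots,H_m\sim\ier(Q)$, and test
\[
\mathcal H_0:P=Q\qquad\text{against}\qquad\mathcal H_1:P\neq Q .
\]
Write $W_l=A_{G_l}-A_{H_l}$ for the differences of the adjacency matrices, and $X=\frac1m\sum_lW_l$. The entries of $W_l$ have mean, second moment and variance
\[
\Delta_{ij}=P_{ij}-Q_{ij},\qquad S_{ij}=P_{ij}+Q_{ij}-2P_{ij}Q_{ij},\qquad V_{ij}=P_{ij}(1-P_{ij})+Q_{ij}(1-Q_{ij}).
\]
Thus $S=V+\Delta\circ\Delta$ and $|\Delta_{ij}|\leq S_{ij}$. Two further parameters appear throughout:
\[
b=\max_i\|\Delta_i\|\qquad\text{and}\qquad d=\max_i\sum_jS_{ij}.
\]
They satisfy $b\leq\|\Delta\|_2$ and $b^2\leq d$.

The results that we improve are Theorems 1 and 3 of \citet{GL}. The first assumes $m\geq2$, entries bounded away from $1$ and $\max\{\|P\|_F,\|Q\|_F\}\to\infty$. It gives power tending to one if
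\begin{equation}
\label{eqn_gl1}
m\|\Delta\|_F^2=\omega\big(\max\{\|P\|_F,\|Q\|_F\}\big).
\end{equation}
The second concerns $m=1$ and the oracle matrix $C_{ij}=(W_1)_{ij}/\sqrt{(n-1)V_{ij}}$, which we take to be zero where $V_{ij}=0$. It gives power tending to one if
\begin{equation}
\label{eqn_gl2}
\|\E C\|_2\geq4+\omega(n^{-2/3}).
\end{equation}

We calibrate all our tests by classical sign randomisation. A \emph{flipped copy} of the data is obtained by multiplying each $(W_l)_{ij}$, $i<j$, by an independent uniform sign and symmetrising. \citet{Dan} suggests flipping whole matrices; flipping single entries is what makes $m=1$ possible. We say that a statistic \emph{beats $\ell$ copies} if its value on the data is strictly larger than its values on $\ell$ independent flipped copies. Under $\mathcal H_0$, the data and the copies are i.i.d.\ given the absolute values of the entries. Hence, for any statistic,
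\begin{equation}
\label{eqn_level}
\P_{\mathcal H_0}(\text{the statistic beats $\ell$ copies})\leq\frac1{\ell+1}.
\end{equation}
Our upper bounds give power tending to one at every fixed level $\alpha$, so both errors vanish if $\alpha$ decreases slowly. Our lower bounds show that the sum of the two errors stays away from zero.

\section{Testing small populations with signed cycles $(m\geq1)$}
\label{sec_cycle}

For $m\geq2$, let $X'$ be the average of the first $\lfloor m/2\rfloor$ matrices $W_l$, and $X''$ the average of the others. The Frobenius test of \citet{GL} rests on
\[
T_2=\sum_{i\neq j}X'_{ij}X''_{ij},
\]
an unbiased estimate of $\tr\Delta^2$. Higher traces can be estimated without splitting the sample, because a cycle uses each edge only once. For even $k\geq4$, let
\begin{equation}
\label{eqn_cycle}
T_k=\sum_{x:\Z_k\to[n]\text{ injective}}\ \prod_{t\in\Z_k}X(x_t,x_{t+1}).
\end{equation}
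\citet{Jin} consider these statistics for $m=1$ and small fixed $k$, and similar sums have been used to estimate Schatten norms \citep{KV,KO}.

We need $k$ of order $\log n$, so we evaluate \eqref{eqn_cycle} by colour coding \citep{AYZ,HS}. Colour the vertices independently and uniformly with $k$ colours, keep the terms of \eqref{eqn_cycle} whose $k$ vertices have distinct colours, and multiply their sum by $k^k/k!$. Let $\widehat T_k$ be the average of this quantity over $\lceil ne^{2k}\rceil$ independent colourings, and put $\widehat T_2=T_2$. Given a maximal length $K$, our test is the following, with $k=2$ omitted when $m=1$.
\begin{center}
\textbf{Proposed Test} \alg{Flip-Cycle}: \textit{Reject if $\widehat T_k$ beats $\lceil k^2/\alpha\rceil$ copies for some even $k\leq K$.}
\end{center}

\begin{thm}[{\bf Finite-sample test based on signed cycles}]
\label{thm_cycle}
For all $n,m,K$ and $\alpha\in(0,1)$, \alg{Flip-Cycle} rejects with probability at most $\alpha$ whenever $P=Q$.

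If $P\neq Q$, define
\[
r_k=\frac{\|S\|_{(k)}}{m\|\Delta\|_{(k)}^2}\qquad\text{and}\qquad\gamma_k=\frac{[\Delta]_k}{\|\Delta\|_{(k)}}.
\]
There is an absolute constant $c$ such that, for every even $k$ with $4\leq k\leq K$,
\begin{equation}
\label{eqn_power}
\P(\alg{Flip-Cycle}\text{ accepts})\leq c\left(\frac{k^3r_k^{\,k}}{\alpha}+k^4\gamma_k\right).
\end{equation}
If $m\geq2$ and $K\geq2$, this probability is also at most $c\,r_2/\alpha$.
\end{thm}

All proofs are in Appendix~\ref{sec_proof}. Since $0\leq S\leq P+Q$ entrywise, condition \eqref{eqn_gl1} implies $r_2\to0$. The test therefore detects every alternative satisfying \eqref{eqn_gl1}, with no side conditions. For longer cycles, $r_k$ is raised to the power $k$, so it only has to stay below one. This leads to a sharp constant.

\begin{cor}[{\bf Detection above the spectral threshold}]
\label{cor_spec}
Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1]$, and let $K=2\lceil2\epsilon^{-1}\log n\rceil$.
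\begin{enumerate}
\item[(a)] For any $m\geq1$, the power of \alg{Flip-Cycle} tends to one if
\begin{equation}
\label{eqn_threshold}
m\|P-Q\|_2^2\geq(1+\epsilon)\|V\|_2\qquad\text{and}\qquad b=o\left(\frac{\|P-Q\|_2}{\log^4n}\right).
\end{equation}
\item[(b)] Let $m=1$ and run the test on the oracle matrix $C$ in place of $W_1$. Its level is still at most $\alpha$. Its power tends to one if $\|\E C\|_2\geq1+\epsilon$ and the largest row norm of $\E C$ is $o(\|\E C\|_2/\log^4n)$.
\end{enumerate}
\end{cor}

Part (b) replaces the constant $4$ in \eqref{eqn_gl2} by $1$, and part (a) is its counterpart without an oracle. Neither restricts the rank, the variance profile or the degrees, which may be bounded or of order $n$. The noise enters through $\|V\|_2$, which can be far below the maximum degree. The row condition is mild: for a low-rank difference spread evenly over $s$ vertices, $b/\|\Delta\|_2$ is of order $s^{-1/2}$.

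The gain over \eqref{eqn_gl1} can be polynomial. Let $P$ consist of $\sqrt n$ disjoint communities of equal size and edge probability $\frac12$, and let $Q$ change this probability by $t$ in one of them. Then \eqref{eqn_gl1} requires $mt^2=\omega(n^{-1/4})$, whereas \eqref{eqn_threshold} holds once $mt^2\geq n^{-1/2}$.

The constant in \eqref{eqn_threshold} cannot be lowered, even if the null model is known.

\begin{thm}[{\bf No consistent test below the threshold}]
\label{thm_lower}
Let $P_0$ be an edge probability matrix, and let $V_0$ have entries $2(P_0)_{ij}(1-(P_0)_{ij})$. Assume $m\|V_0\|_2\geq1$, and put $\kappa=\|V_0\|_F^2/\|V_0\|_2^2$. For $\theta\in(0,1)$ and $\sigma\in\{\pm1\}^n$, define
\[
(\Delta_\sigma)_{ij}=\frac{\theta\,\sigma_i\sigma_j(V_0)_{ij}}{\sqrt{m\|V_0\|_2}},\qquad P_\sigma=P_0+\tfrac12\Delta_\sigma,\qquad Q_\sigma=P_0-\tfrac12\Delta_\sigma .
\]
Each pair $(P_\sigma,Q_\sigma)$ satisfies $m\|P_\sigma-Q_\sigma\|_2^2\geq\theta^2\|V\|_2$, and every test satisfies
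\[
\P_{P_0,P_0}(\text{reject})+\max_\sigma\P_{P_\sigma,Q_\sigma}(\text{accept})\geq\Big(1+e^{\kappa/(4(1-\theta^2))}\Big)^{-1}.
\]
\end{thm}

For example, if the off-diagonal entries of $V_0$ have the same order, then $\kappa=O(1)$ and these alternatives meet the row condition in \eqref{eqn_threshold}. The threshold $m\|P-Q\|_2^2=\|V\|_2$ is thus sharp around each such null model, including those of bounded degree.

\begin{rem}[{\bf Computational effort}]
By identity \eqref{eqn_colour} in the appendix, each colouring costs $2^k$ traces of $k$-th matrix powers. The whole test takes $\alpha^{-1}e^{O(K)}\mathrm{poly}(n,m)$ arithmetic operations, which is polynomial for $K=O(\log n)$.
\end{rem}

\section{Testing two graphs when the difference has large rows $(m=1)$}
\label{sec_one}

Condition \eqref{eqn_gl2} places no restriction on rows. This is possible only because the oracle reveals $V$. Indeed, take $a\in(0,1)$ and two independent Erd\H os--R\'enyi adjacency matrices $A',A''$ of density $\frac12$. Off the diagonal, set $P=\frac{1-a}2+aA'$ and $Q=\frac{1-a}2+aA''$. Averaged over $A'$ and $A''$, the observed pair has exactly the null law with density $\frac12$. Yet $V_{ij}=(1-a^2)/2$, so the row norms of $\E C$ converge in probability to $a/\sqrt{1-a^2}$, which can be arbitrarily large. Hence no test based on the graphs alone has the guarantee \eqref{eqn_gl2}, whatever constant replaces $4$.

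We now determine the cost of large rows. Write $W=W_1$, $d_i=\sum_j|W_{ij}|$ and $\hat d=\max\{1,d_1,\ldots,d_n\}$, and define
\[
B_\pm=I+\frac{\diag(d_1,\ldots,d_n)}{\hat d}\mp\frac{W}{\sqrt{\hat d}}.
\]
Up to scaling and a small shift, these are Bethe Hessians of the signed graph $W$ \citep{Saade}. Matrices of this type are usually examined for an outlying eigenvalue. We also examine the diagonal of the inverse, because a high-rank difference can move the point at which an outlier appears. For $\eta\in(0,\frac12]$, call $W$ \emph{$\eta$-typical} if, for both signs,
\begin{equation}
\label{eqn_typical}
B_\pm\succeq-\tfrac12\eta^2I\qquad\text{and}\qquad\min_i\big((B_\pm+\eta^2I)^{-1}\big)_{ii}\geq1-2\eta .
\end{equation}
Let $U_j$ be the indicator that $W$ is not $\frac1j$-typical.
\begin{center}
\textbf{Proposed Test} \alg{Flip-Bethe}: \textit{Reject if $U_j$ beats $\lceil j^2/\alpha\rceil$ copies for some $2\leq j\leq n$.}
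\end{center}

\begin{thm}[{\bf Finite-sample test based on the Bethe Hessian}]
\label{thm_bethe}
Let $m=1$. For all $n$ and $\alpha$, \alg{Flip-Bethe} rejects with probability at most $\alpha$ whenever $P=Q$. For fixed $\alpha$ and $\epsilon>0$, its power tends to one if $d=\omega(\log n)$ and
\begin{equation}
\label{eqn_bethe}
\|P-Q\|_2\geq(1+\epsilon)\left(\sqrt d+\frac{b^2}{\sqrt d}\right).
\end{equation}
\end{thm}

As $b^2/d$ goes from $0$ to $1$, this threshold rises from $\sqrt d$ to $2\sqrt d$. It is sharp along the way.

\begin{thm}[{\bf The cost of large rows is unavoidable}]
\label{thm_hidden}
Let $m=1$, and fix $\beta\in[0,1)$ and $\epsilon\in(0,1)$. Let $d_n=\omega(\log n)$ with $d_n\leq(n-1)/2$. There are an Erd\H os--R\'enyi null model and a set of alternatives on which, uniformly,
\[
d=(1+o(1))d_n,\qquad b^2=(\beta+o(1))d_n,\qquad\|P-Q\|_2\geq(1-\epsilon)\left(\sqrt d+\frac{b^2}{\sqrt d}\right),
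\]
such that the type-I error plus the largest type-II error of any test is bounded away from zero.
\end{thm}

\section{Minimax separation in spectral norm}

The two tests together give the constant in the problem of \citet{GGCL}. Run \alg{Flip-Cycle} at level $\alpha/2$ with $K=2\lceil\log n\rceil$. If $m=1$, also run \alg{Flip-Bethe} at level $\alpha/2$. If $m\geq2$, check instead whether $T_{row}=\max_i\sum_jX'_{ij}X''_{ij}$ beats $\lceil2/\alpha\rceil$ copies. Reject if either part rejects. This combined test has level at most $\alpha$, runs in polynomial time and has no parameter other than $\alpha$.

\begin{cor}[{\bf Sharp and adaptive minimax separation}]
\label{cor_minimax}
Fix $m\geq1$ and $\alpha,\epsilon\in(0,1)$. Consider all $P,Q$ with entries at most $\delta$, where $\delta\leq\frac12$ and $n\delta\to\infty$, and put
\[
\rho_n=\sqrt{\frac{2n\delta(1-\delta)}m}.
\]
\begin{enumerate}
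\item[(a)] The power of the combined test tends to one uniformly over $\|P-Q\|_2\geq(1+\epsilon)\rho_n$ if $m\geq2$, and uniformly over $\|P-Q\|_2\geq(1+\epsilon)(1+\delta)\rho_n$ if $m=1$.
\item[(b)] For every test of $P=Q$ against $\|P-Q\|_2\geq(1-\epsilon)\rho_n$, the sum of the two worst-case errors is bounded away from zero.
\end{enumerate}
Thus $\rho_n$ is the exact threshold for consistent testing whenever $m\geq2$ or $\delta\to0$.
\end{cor}

\section{Concluding remarks}

Flipping the signs of single edges calibrates a graph two-sample test without estimating the model. With cycles of logarithmic length, this is enough to reach the sharp spectral threshold. When only one graph is seen from each model, part of $P-Q$ can pass for sampling noise, and this raises the worst-case threshold by exactly $b^2/\sqrt d$.

Our results have limits. The level guarantee relies on independence of the edges. The running time of \alg{Flip-Cycle} is a polynomial of high degree, and we have not studied the tests numerically. Finally, for $m=1$ and constant $\delta$, Corollary~\ref{cor_minimax} determines the minimax constant only within the factor $1+\delta$.

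\appendix
\section{Proofs for results}
\label{sec_proof}

\subsection{An inequality for self-intersecting walks}

Let $Y_t$, $t\in\Z_k$, be real square matrices indexed by a finite set $\Omega$. For a partition $\pi$ of $\Z_k$ with $|\pi|$ blocks, define
\[
Z_\pi=\sum_{\substack{x:\Z_k\to\Omega\\ \text{constant on blocks of }\pi}}\ \prod_{t\in\Z_k}Y_t(x_t,x_{t+1}).
\]
\citet{MS} bound such sums by spectral norms times a power of the dimension. We need a dimension-free bound that gains a row norm from each self-intersection. Let $g_t\in\{1,\ldots,k\}$ be the least positive $g$ such that $t+g$ lies in the block of $t$, and put $a_t=1-g_t/k$. The $g_t$ sum to $k$ on each block, so $\sum_ta_t=k-|\pi|$.

\begin{lem}
\label{lem_trace}
For $k\geq2$, \ $\displaystyle|Z_\pi|\leq\prod_{t\in\Z_k}\|Y_t\|_{(k)}^{1-a_t}\,[Y_t]_k^{a_t}$.
\end{lem}

\begin{proof}
\emph{Step 1: an endpoint bound.} Order the positions as $1,\ldots,k$, and call a position \emph{last} if it is the largest in its block. Allow complex matrices. Suppose that for each $t<k$ we have $\|Y_t\|_2\leq1$ if $t$ is last, and all rows of $Y_t$ have norm at most $1$ otherwise. We claim that
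\begin{equation}
\label{eqn_endpoint}
|Z_\pi|\leq\|Y_k\|_{(1)}.
\end{equation}
We have $Z_\pi=\tr(MY_k)$, where $M(i,j)$ is the sum of $\prod_{t<k}Y_t(x_t,x_{t+1})$ over the block-constant $x$ with $x_1=i$ and $x_k=j$. It suffices to show $\|M\|_2\leq1$.

Assign one variable in $\Omega$ to each block. Call a block \emph{live} at time $t$ if it meets both $\{1,\ldots,t\}$ and $\{t,\ldots,k\}$. Given a vector $f$, let $f_t$ be the sum of $f(x_1)\prod_{s<t}Y_s(x_s,x_{s+1})$ over the variables of the blocks contained in $\{1,\ldots,t-1\}$. This is a function of the live variables, with $f_1=f$ and $f_k=M^Tf$.

To pass from $f_t$ to $f_{t+1}$, first treat $x_{t+1}$ as a new variable and multiply by $Y_t(x_t,x_{t+1})$. If $t$ is not last, then $x_t$ stays live, and the row bound shows that the $\ell_2$ norm does not increase. If $t$ is last, we also sum over $x_t$, which amounts to applying the contraction $Y_t^T$ in one coordinate. Finally, if the block of $t+1$ was already live, we restrict the new variable to equal the variable of that block. This cannot increase the norm either. Hence $\|M^Tf\|\leq\|f\|$, and \eqref{eqn_endpoint} follows.

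\emph{Step 2: interpolation over the starting point.} We may assume that no $Y_t$ is zero. Write $Y_t=O_t\Sigma_t\widetilde O_t^T$ for the singular value decomposition restricted to the nonzero singular values, and let $D_t$ be the diagonal matrix of row norms of $Y_t$. For complex $y,z$, put
\[
Y_t(y,z)=D_t^{\,y}\,O_t\Sigma_t^{z}\widetilde O_t^T,
\]
with the convention $0^y=0$. Then $Y_t(0,1)=Y_t$. Whatever the imaginary parts, $Y_t(y,z)$ has
\begin{itemize}
\item spectral norm at most $1$ if $\re(y,z)=(0,0)$;
\item rows of norm at most $1$ if $\re(y,z)=(-1,1)$;
\item nuclear norm at most $\|Y_t\|_{(k)}^k$ if $\re(y,z)=(0,k)$, and at most $[Y_t]_k^k$ if $\re(y,z)=(k,0)$.
\end{itemize}
For $p=(p_t)\in(\mathbb R^2)^k$, let $\Phi(p)$ be the supremum of $|Z_\pi|$ over the matrices $Y_t(y_t,z_t)$ with $\re(y_t,z_t)=p_t$. In these variables $Z_\pi$ is a finite linear combination of exponentials of real linear forms. So $\log\Phi$ is convex, by the three lines theorem.

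Choose a random $p$ as follows. Pick $s\in\Z_k$ uniformly, and order the positions as $s+1,\ldots,s+k=s$. For $t\neq s$, set $p_t=(0,0)$ if $t$ is last in this order, and $p_t=(-1,1)$ otherwise. Set $p_s=(k,0)$ with probability $a_s$, and $p_s=(0,k)$ otherwise. By \eqref{eqn_endpoint}, $\Phi(p)\leq[Y_s]_k^k$ in the first case and $\Phi(p)\leq\|Y_s\|_{(k)}^k$ in the second.

Position $t$ is last exactly when $s\in\{t,\ldots,t+g_t-1\}$, which has probability $1-a_t$. Therefore
\[
\E p_t=a_t(-1,1)+\frac{a_t}k(k,0)+\frac{1-a_t}k(0,k)=(0,1).
\]
Jensen's inequality gives $\log|Z_\pi|\leq\log\Phi(\E p)\leq\E\log\Phi(p)$, which yields the claim.
\end{proof}

\subsection{Cycle sums approximate traces}

In this subsection, $X$ is any symmetric random matrix with zero diagonal and independent entries above the diagonal. Assume $\E X=\Delta$ and $\Var X_{ij}\leq N_{ij}$, where $N$ is symmetric and entrywise nonnegative. Let $k\geq4$ be even, and put $\lambda=\|\Delta\|_{(k)}$, $\nu=\|N\|_{(k)}$ and, if $\Delta\neq0$, $\gamma=[\Delta]_k/\lambda$. For $w\in\{\pm1\}^n$, let $\Delta_w=\diag(w)\Delta$, and let $T(w)$ be the sum \eqref{eqn_cycle} with each term multiplied by $\prod_tw(x_t)$.

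\begin{lem}
\label{lem_l2}
If $\Delta=0$, then $\E T(w)^2\leq2k\nu^k$. If $\Delta\neq0$, $\nu\leq\lambda^2$ and $k^4\gamma\leq1$, then
\[
\big\|T(w)-\tr\Delta_w^k\big\|_{L^2}\leq\sqrt{2k\nu^k}+5k^2\sqrt\gamma\,\lambda^k .
\]
\end{lem}

\begin{proof}
Let $\mu(\pi)=\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!$ be the M\"obius function of the partition lattice. We use the standard identities
\begin{gather}
\label{eqn_mobius}
\mathbf 1\{x\text{ injective}\}=\sum_\pi\mu(\pi)\,\mathbf 1\{x\text{ constant on blocks of }\pi\},\\
\label{eqn_stirling}
\sum_\pi|\mu(\pi)|\,u^{k-|\pi|}=\prod_{j=1}^{k-1}(1+ju)\leq e^{k^2u/2}\qquad(u\geq0).
\end{gather}
Write $X=\Delta+\xi$ and expand $T(w)=\sum_{J\subseteq\Z_k}T_J$, where $T_J$ uses $\xi$ at the steps $t\in J$ and $\Delta$ at the other steps.

\emph{The term $J=\emptyset$.} In \eqref{eqn_mobius}, the partition into singletons contributes $\tr\Delta_w^k$. Lemma~\ref{lem_trace} with $Y_t=\Delta_w$ gives $|Z_\pi|\leq\lambda^k\gamma^{k-|\pi|}$. By \eqref{eqn_stirling},
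\[
|T_\emptyset-\tr\Delta_w^k|\leq(e^{k^2\gamma/2}-1)\lambda^k\leq k^2\gamma\lambda^k .
\]

\emph{The term $J=\Z_k$.} Each cycle arises from $2k$ maps $x$, and distinct cycles give orthogonal monomials in $\xi$. Hence
\[
\E T_J^2\leq2k\sum_{x\text{ injective}}\prod_tN(x_t,x_{t+1})\leq2k\tr N^k=2k\nu^k.
\]
This also proves the first statement of the lemma.

\emph{The other terms.} Suppose that $J$ consists of $j\geq1$ maximal runs of consecutive steps. Let $F=J\cup(J+1)$ be the set of positions that these steps touch, so that $|F\setminus J|=j$. Summing over the positions outside $F$ first, we can write
\[
T_J=\sum_{x_F\text{ injective}}h(x_F)\prod_{t\in J}\xi(x_t,x_{t+1})
\]
with deterministic coefficients $h(x_F)$. The edges of each monomial form $j$ vertex-disjoint paths, so the same monomial arises from at most $2^jj!$ maps $x_F$. Orthogonality and the Cauchy--Schwarz inequality give
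\[
\E T_J^2\leq2^jj!\sum_{x_F\text{ injective}}h(x_F)^2\prod_{t\in J}N(x_t,x_{t+1}).
\]
For injective $x_F$, identity \eqref{eqn_mobius} gives $h=\sum_\pi\mu(\pi)h_\pi$. Here $\pi$ ranges over the partitions with at most one point of $F$ in each block, and $h_\pi(x_F)$ is the sum of $\prod_tw(x_t)\prod_{t\notin J}\Delta(x_t,x_{t+1})$ over the block-constant extensions of $x_F$. We apply Minkowski's inequality and then drop the injectivity of $x_F$, which is allowed because $N\geq0$. This yields
\begin{equation}
\label{eqn_mink}
\|T_J\|_{L^2}\leq\sqrt{2^jj!}\,\sum_\pi|\mu(\pi)|\sqrt{\Psi_\pi},\qquad\text{where}\quad\Psi_\pi=\sum_{x_F}h_\pi(x_F)^2\prod_{t\in J}N(x_t,x_{t+1}).
\end{equation}

Expanding the square produces two walks that agree on $F$. View them as one walk on $\Omega=[n]^2$, and let $\Pi$ be the coordinate projection onto the diagonal of $\Omega$. Then $\Psi_\pi=Z_\pi$ for the matrices
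\[
Y_t=\begin{cases}
N,\text{ placed on the diagonal of $\Omega$ and extended by zero},&t\in J,\\
\Pi(\Delta\otimes\Delta),&t\in F\setminus J,\\
\Delta_w\otimes\Delta_w,&t\notin F.
\end{cases}
\]
In the first case, $\|Y_t\|_{(k)}=\nu\leq\lambda^2$. In the third, $\|Y_t\|_{(k)}=\lambda^2$ and $[Y_t]_k=\gamma^2\lambda^2$. In the second, the nonzero part of $Y_tY_t^T$ is $\Delta^2\circ\Delta^2$. This matrix is symmetric with nonnegative entries, so it is dominated in the semidefinite order by the diagonal matrix of its row sums. These sums are $(\Delta^4)_{ii}\leq\lambda^2\|\Delta_i\|^2$, and hence $\|Y_t\|_{(k)}\leq\lambda[\Delta]_k=\gamma\lambda^2$. Lemma~\ref{lem_trace}, with $[Y_t]_k\leq\|Y_t\|_{(k)}$ for $t\in F$, now gives
\[
\Psi_\pi\leq\lambda^{2k}\gamma^{\,j+2\sum_{t\notin F}a_t}.
\]

Since $\Delta$ and $N$ are symmetric, we may also traverse the cycle backwards. This gives the same bound with $a'_t=1-g'_t/k$ in place of $a_t$, where $g'_t$ is the gap to the previous point of the block. If the block of $t$ is not a singleton, then $g_t+g'_t\leq k$, that is, $a_t+a'_t\geq1$. At least $k-|\pi|$ such positions lie outside $F$, because each block has at most one point in $F$. The geometric mean of the two bounds therefore gives $\Psi_\pi\leq\lambda^{2k}\gamma^{\,j+k-|\pi|}$.

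By \eqref{eqn_mink}, \eqref{eqn_stirling} and $k^2\sqrt\gamma\leq1$, we obtain $\|T_J\|_{L^2}\leq\sqrt{e\,2^jj!}\,\gamma^{j/2}\lambda^k$. There are $2\binom k{2j}$ sets $J$ with $j$ runs, and $2^jj!\leq(2j)!$. So these terms contribute at most
\[
2\sqrt e\,\lambda^k\sum_{j\geq1}\frac{(k^2\sqrt\gamma)^j}{\sqrt{(2j)!}}\leq4k^2\sqrt\gamma\,\lambda^k .
\]
Adding the three contributions proves the lemma.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm_cycle} and Corollary~\ref{cor_spec}}

\begin{proof}[Proof of Theorem~\ref{thm_cycle}]
By \eqref{eqn_level}, the level is at most $\sum_{k\geq2}\alpha/k^2\leq\alpha$.

For the power, take $N=S/m$. The matrix $X$ has mean $\Delta$ and variances at most $N_{ij}$. Unconditionally, a flipped copy of $X$ has independent centred entries with variances $N_{ij}$. In the notation of Lemma~\ref{lem_l2}, $r_k=\nu/\lambda^2$ and $\gamma_k=\gamma$. Let $k\geq4$. We may assume $k^3r_k^k\leq1$ and $k^4\gamma\leq1$, since otherwise \eqref{eqn_power} is trivial.

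We first control the error from colour coding. For a colouring $\chi:[n]\to[k]$,
\[
2^{-k}\sum_{s\in\{\pm1\}^k}\ \prod_{l=1}^ks_l\prod_{t\in\Z_k}s_{\chi(x_t)}
\]
equals one if every colour occurs an odd number of times along $x$, that is, exactly once, and it equals zero otherwise. With $w_s(i)=s_{\chi(i)}$, the part of \eqref{eqn_cycle} that $\chi$ retains is therefore
\begin{equation}
\label{eqn_colour}
2^{-k}\sum_s\Big(\prod_ls_l\Big)\tr\big((\diag(w_s)X)^k\big)=2^{-k}\sum_s\Big(\prod_ls_l\Big)T(w_s).
\end{equation}
An injective $x$ is retained with probability $k!/k^k\geq e^{-k}$. So $\widehat T_k$ is unbiased for $T_k$ given the data, and \eqref{eqn_colour} implies
\[
\E(\widehat T_k-T_k)^2\leq\frac1n\max_w\E T(w)^2 .
\]
Now apply Lemma~\ref{lem_l2}, using $\tr\Delta^k=\lambda^k$ and $|\tr\Delta_w^k|\leq\lambda^k$. For the data and for a flipped copy $\widehat T_k^*$, we get
\[
\E(\widehat T_k-\lambda^k)^2\leq c'\lambda^{2k}\big(kr_k^k+k^4\gamma+n^{-1}\big)\qquad\text{and}\qquad\E(\widehat T^*_k)^2\leq4kr_k^k\lambda^{2k},
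\]
with $c'$ absolute. The term $n^{-1}$ can be absorbed, because $\lambda\leq\|\Delta\|_F\leq\sqrt n\,[\Delta]_k$ gives $\gamma\geq n^{-1/2}$. The test rejects if $\widehat T_k>\lambda^k/2$ and all of the at most $2k^2/\alpha$ copies are below $\lambda^k/2$. Chebyshev's inequality and a union bound give \eqref{eqn_power}.

For $k=2$, the matrices $X'$ and $X''$ are independent, with mean $\Delta$ and variances at most $3N_{ij}$. Hence $\E T_2=\lambda^2$ and
\[
\Var T_2\leq2\sum_{i\neq j}\big(9N_{ij}^2+6N_{ij}\Delta_{ij}^2\big)\leq18\nu^2+12\nu\lambda^2 .
\]
A flipped copy has mean zero and variance at most $18\nu^2$. The same argument bounds the acceptance probability by a constant times $r_2+r_2^2/\alpha$. This suffices, since we may assume $r_2\leq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_spec}]
The row sums of $\Delta\circ\Delta$ are at most $b^2$, so $\|S\|_2\leq\|V\|_2+b^2$. For large $n$, \eqref{eqn_threshold} therefore gives
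\[
\frac{\|S\|_2}{m\|\Delta\|_2^2}\leq\frac1{1+\epsilon}+o(1)\leq e^{-\epsilon/2}.
\]
We have $\|S\|_{(K)}\leq n^{1/K}\|S\|_2$, $[\Delta]_K\leq n^{1/K}b$ and $\|\Delta\|_{(K)}\geq\|\Delta\|_2$. Hence $r_K^K\leq ne^{-\epsilon K/2}\leq1/n$ and $\gamma_K\leq2b/\|\Delta\|_2=o(K^{-4})$. Part (a) follows from \eqref{eqn_power}.

For (b), the level argument is unchanged. The proof of \eqref{eqn_power} used only independence, the means and the variance bound $N$. It applies to $C$ and its flipped copies with $N_{ij}=\frac1{n-1}+(\E C_{ij})^2$ for $i\neq j$. Since $\|N\|_2\leq1+o(\|\E C\|_2^2)$, we conclude as in (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_lower}}

We use the second moment method with a planted bisection, as in \citet{MNS} and \citet{GGCL}. Put $\tau=\theta/\sqrt{m\|V_0\|_2}$. Since $\tau\leq1$, the entries of $P_\sigma$ and $Q_\sigma$ lie in $[0,1]$. Their variance matrix is $V=V_0-\frac12\Delta_\sigma\circ\Delta_\sigma$, so $m\|\Delta_\sigma\|_2^2=\theta^2\|V_0\|_2\geq\theta^2\|V\|_2$.

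Let $L$ be the likelihood ratio of the uniform mixture over $\sigma$ with respect to the null, and let $M=m\tau^2V_0$. With $s$ uniform on $\{\pm1\}^n$ and $g$ standard Gaussian,
\[
\E_0L^2=\E_s\prod_{i<j}\Big(1+\tfrac12\tau^2(V_0)_{ij}s_is_j\Big)^{2m}\leq\E e^{s^TMs/2}\leq\E e^{g^TMg/2}=\det(I-M)^{-1/2}.
\]
The second inequality follows by expanding the exponential and comparing moments, as $M$ has nonnegative entries. We have $\tr M=0$ and $\|M\|_2=\theta^2$. Also $-\log(1-x)\leq x+x^2/(2(1-\theta^2))$ for $|x|\leq\theta^2$. Hence $\E_0L^2\leq e^{\kappa/(4(1-\theta^2))}$.

The sum of the errors of any test against the mixture is at least $\E_0\min(1,L)$. By the Cauchy--Schwarz inequality,
\[
1=(\E_0L)^2\leq\E_0\min(1,L)\cdot\E_0\big[L\max(1,L)\big]\leq\E_0\min(1,L)\cdot(1+\E_0L^2).
\]
This proves the stated bound, even with the maximum over $\sigma$ replaced by the average. \qed

\subsection{A resolvent estimate}

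The next lemma is a form of the usual self-consistent equation for a resolvent, in the spirit of \citet{KKP}. We prove it because we need it for arbitrary means and variances.

\begin{lem}
\label{lem_res}
Fix $\zeta>0$. Let $M$ be a deterministic real symmetric matrix. Let $\xi$ be real symmetric with zero diagonal and independent centred entries above it. Assume $|\xi_{ij}|\leq q\leq\zeta/4$, and that the variances $v_{ij}$ have row sums at most $1$. Put
\[
R=(M-\xi-\iu\zeta I)^{-1}\qquad\text{and}\qquad\Lambda=M-\iu\zeta I-\diag\Big(\sum_jv_{ij}\E R_{jj}\Big).
\]
Then $\Var(u^TRu')=O(q^2)$ for all deterministic complex unit vectors $u,u'$, and $\|\Lambda\,\E R-I\|_2=O(q)$. The implied constants depend only on $\zeta$.
\end{lem}

\begin{proof}
For $e=\{i,j\}$, let $R^e$ be the resolvent with $\xi_e$ set to zero, and let $E_e$ be the adjacency matrix of the single edge $e$. Both $R$ and $R^e$ are symmetric with norm at most $1/\zeta$, and
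\[
R-R^e=\xi_eR^eE_eR=\xi_eRE_eR^e .
\]
Write $y=Ru'$, $y^e=R^eu'$ and $\ell_e=|y_i|+|y_j|$. The identity gives $|y_i-y^e_i|+|y_j-y^e_j|\leq2q\ell_e/\zeta\leq\ell_e/2$. Thus $\ell_e$ is within a factor of two of $|y_i^e|+|y_j^e|$, which is independent of $\xi_e$. It follows that $\E[\xi_e^2\ell_e^a]=O(v_e\E\ell_e^a)$ for $a=1,2$.

With $p=Ru$, the entries of $R^eu-p$ are $O(q)$, so
\[
|u^T(R-R^e)u'|\leq q\big(|p_i||y_j|+|p_j||y_i|\big)+O(q|\xi_e|\ell_e).
\]
The Efron--Stein inequality bounds the variance by $O(q^2)\,\E\big[\|p\|^2\|y\|^2+\sum_ev_e\ell_e^2\big]=O(q^2)$.

Next, $y_j=y_j^e+\xi_e(R^e_{jj}y_i+R^e_{ji}y_j)$. Multiply by $\xi_e$, replace $y$ by $y^e$ inside the bracket, and take the expectation over $\xi_e$. Then replace $R^e,y^e$ by $R,y$. This gives
\[
\E[\xi_{ij}y_j]=v_{ij}\E[R_{jj}y_i]+v_{ij}\E[R_{ji}y_j]+O(qv_{ij}\E\ell_e).
\]
Multiply by $u_i$ and sum over $i$ and $j$. The error terms add up to $O(q)$, since the matrix $(v_{ij})$ has row sums, and hence norm, at most $1$. By the Cauchy--Schwarz inequality and $v_{ij}\leq q^2$,
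\[
\sum_i|u_i|\sum_jv_{ij}|R_{ji}||y_j|\leq\frac q\zeta\sum_i|u_i|\Big(\sum_jv_{ij}|y_j|^2\Big)^{1/2}\leq\frac q\zeta\|y\|=O(q).
\]
By the variance bound, replacing $R_{jj}$ with its mean in the first term costs $O(q)\sum_i|u_i|(\E|y_i|^2)^{1/2}=O(q)$. We conclude that $\E[\xi R]=\diag(\sum_jv_{ij}\E R_{jj})\,\E R+O(q)$ in spectral norm. Taking expectations in $(M-\iu\zeta I)R-\xi R=I$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_bethe}}

The level is at most $\sum_{j\geq2}\alpha/j^2\leq\alpha$ by \eqref{eqn_level}. For the power, fix $\eta=1/j$ with $j\geq2$ and $5\eta<\epsilon$. It suffices to show that, with probability tending to one, a flipped copy is $\eta$-typical and $W$ is not. Put $s_i=\sum_lS_{il}$. Since $d=\omega(\log n)$, Bernstein's inequality gives
\begin{equation}
\label{eqn_degrees}
\max_i|d_i-s_i|=o_\P(d)\qquad\text{and}\qquad\hat d=(1+o_\P(1))d .
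\end{equation}
In Steps 1 and 2, $W$ denotes a flipped copy. We condition on its unsigned graph, with $\hat d=\omega(\log n)$. By symmetry, it is enough to treat $B=B_+$.

\emph{Step 1: a flipped copy has $\lambda_{\min}(B)\geq-o_\P(1)$.} We use the following case of \citet[Corollary 3.12]{BvH}. If $W'$ is a uniformly random signing of a graph with $n'$ vertices and maximum degree at most $d'$, then for each $\varepsilon\in(0,\frac12]$ there is a constant $c_\varepsilon$ such that, for all $t\geq0$,
\[
\P\big(\|W'\|_2\geq2(1+\varepsilon)\sqrt{d'}+t\big)\leq n'e^{-t^2/c_\varepsilon}.
\]
Fix an integer $L$. Attach to each vertex $i$ a tree of depth $L$, in which $i$ has $\hat d-d_i$ children and every other non-leaf vertex has $\hat d$ children. Give the new edges independent uniform signs. The resulting matrix $W'$ has polynomial size and degrees at most $\hat d+1$, so $\|W'\|_2\leq(2+o_\P(1))\sqrt{\hat d}$.

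Let $f\in\mathbb R^n$ be a unit vector, and put $h=\sum_i(1-d_i/\hat d)f_i^2\in[0,1]$ and $\phi_l=1-l/L$. Extend $f$ to a vector $f'$ whose value at depth $l$ below $i$ is $f_i\phi_l\hat d^{-l/2}$ times the product of the signs on the path from $i$. Then $\|f'\|^2=1+h\sum_{l=1}^L\phi_l^2\leq1+L$, and
\[
2\|f'\|^2-\frac{f'^TW'f'}{\sqrt{\hat d}}=2-\frac{f^TWf}{\sqrt{\hat d}}+2h\sum_{l=1}^L\phi_l(\phi_l-\phi_{l-1})=f^TBf+\frac hL .
\]
The left side is at least $-o_\P(1)$, uniformly in $f$. Since $L$ is arbitrary, the claim follows.

\emph{Step 2: a flipped copy satisfies the diagonal condition.} Work on the event $B\succeq-\frac12\eta^2I$. Let $\Gamma=(B+\eta^2I)^{-1}$, and let $\Gamma^{(i)}$ be the inverse of the minor of $B+\eta^2I$ without row and column $i$. All these matrices are positive definite with norm at most $2/\eta^2$. If $w_i$ is column $i$ of $W$ without its diagonal entry, the Schur complement formula gives
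\[
\frac1{\Gamma_{ii}}=1+\eta^2+\frac{d_i-w_i^T\Gamma^{(i)}w_i}{\hat d}.
\]
The minor is independent of the at most $\hat d$ signs in $w_i$. Condition on any value of it with $\|\Gamma^{(i)}\|_2\leq2/\eta^2$. By the Hanson--Wright inequality \citep{RV}, for $0<t\leq1$ the quadratic form differs from its mean $\sum_{l\sim i}\Gamma^{(i)}_{ll}$ by more than $t\hat d$ with probability at most $2e^{-c_\eta t^2\hat d}$. Moreover, $\Gamma^{(i)}_{ll}=\Gamma_{ll}-\Gamma_{il}^2/\Gamma_{ii}$ and $\sum_l\Gamma_{il}^2/\Gamma_{ii}\leq\|\Gamma\|_2$. A union bound now shows that, uniformly in $i$,
\[
\frac1{\Gamma_{ii}}=1+\eta^2+\frac1{\hat d}\sum_{l\sim i}(1-\Gamma_{ll})+o_\P(1).
\]
Let $g=\min_i\Gamma_{ii}$. If $g<1$, this gives $1/g\leq2+\eta^2-g+o_\P(1)$, and so $(1-g)^2\leq\eta^2+o_\P(1)$. Hence a flipped copy is $\eta$-typical with probability tending to one.

\emph{Step 3: the data are not typical.} Now let $W$ be the observed matrix. Suppose that, along a subsequence, it is $\eta$-typical with probability bounded away from zero. After exchanging the two graphs if necessary, there is a unit vector $u$ with $u^T\Delta u=\|\Delta\|_2$. Typicality implies $\|W\|_2\leq3\sqrt{\hat d}$, while $u^TWu$ has mean $\|\Delta\|_2$ and variance at most $2$. So $\|\Delta\|_2\leq4\sqrt d$ for large $n$.

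Apply Lemma~\ref{lem_res} with
\[
\xi=\frac{W-\Delta}{\sqrt d},\qquad M=(1+\eta^2)I+\frac{\diag(s_i)}d-\frac\Delta{\sqrt d},\qquad\zeta=\frac{\eta^5}{16}.
\]
Here $q=2/\sqrt d\to0$, $v_{il}=V_{il}/d$ and $\|\Lambda\|_2=O(1)$. On the event of typicality, \eqref{eqn_degrees} gives $M-\xi=B_++\eta^2I+o_\P(1)$ in spectral norm. So, with probability bounded away from zero, $M-\xi\succeq\frac14\eta^2I$ and all diagonal entries of $(M-\xi)^{-1}$ are at least $1-3\eta$. On this event, $\|R-(M-\xi)^{-1}\|_2\leq16\zeta/\eta^4=\eta$ and the Hermitian part of $R$ is positive semidefinite.

The variance bound of Lemma~\ref{lem_res} and Chebyshev's inequality transfer these facts to the mean. Uniformly in $l$ and in deterministic bounded vectors $z$,
\[
\re\E R_{ll}\geq1-4\eta-o(1)\qquad\text{and}\qquad\re\,z^*(\E R)z\geq-o(1).
\]
Take $z=\Lambda^*u$. Since $\Lambda\,\E R=I+o(1)$, we have $z^*(\E R)z=u^T\Lambda^*u+o(1)$. Therefore
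\begin{align*}
-o(1)\leq\re\,u^T\Lambda u&=1+\eta^2-\frac{\|\Delta\|_2}{\sqrt d}+\frac1d\sum_iu_i^2\Big(s_i-\sum_lV_{il}\re\E R_{ll}\Big)\\
&\leq1+5\eta-\frac{\|\Delta\|_2}{\sqrt d}+\frac{b^2}d+o(1),
\end{align*}
where we used $s_i-\sum_lV_{il}=\|\Delta_i\|^2$. As $5\eta<\epsilon$, this contradicts \eqref{eqn_bethe}. \qed

\subsection{Proof of Theorem~\ref{thm_hidden}}

We move part of the sampling noise into $P$ and $Q$. \citet{GGCL} use this device to show that Frobenius separation cannot be tested when $m=1$.

Let $P_0$ be constant off the diagonal with $\|V_0\|_2=d_n$, so that $\kappa\leq2$. Put $a=\sqrt\beta$, and fix $\theta\in(a,1)$ with $\theta+\beta/\theta>(1-\epsilon)(1+\beta)$. Draw $\sigma$ uniformly, and then draw independent adjacency matrices $A'$ from $\ier(P_\sigma)$ and $A''$ from $\ier(Q_\sigma)$. Set
\[
P=(1-a)P_\sigma+aA'\qquad\text{and}\qquad Q=(1-a)Q_\sigma+aA''.
\]
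Averaged over $A'$ and $A''$, the observed pair has law $\ier(P_\sigma)\otimes\ier(Q_\sigma)$. So the mixture is the one in the proof of Theorem~\ref{thm_lower}, and the sum of the errors against it is bounded away from zero. This remains true if we condition $(P,Q)$ on an event of probability $1-o(1)$. It therefore suffices to prove the three stated properties in probability, given $\sigma$.

The entries $S_{ij}$, $i<j$, are independent, lie in $[0,1]$ and have mean $(1+o(1))d_n/n$. The same holds for the entries $\Delta_{ij}^2$, with mean $(\beta+o(1))d_n/n$. Bernstein's inequality gives the claims on $d$ and $b$.

For the norm, let $u=\sigma/\sqrt n$ and $\xi=(A'-A''-\Delta_\sigma)/\sqrt{d_n}$. Then
\[
\Delta/\sqrt{d_n}=\theta uu^T+a\xi+o(1)
\]
in spectral norm, which settles the case $a=0$. For $a>0$ we use the standard outlier computation \citep{BGN}. The off-diagonal entries of $\xi$ have a common variance $(1+o(1))/n$, which is at most $1/(n-1)$. Fix $z$ with negative imaginary part, and put $R=(zI-\xi)^{-1}$ and $\bar g=\frac1n\tr\E R$. Lemma~\ref{lem_res} gives $(z-\bar g)\E R=I+o(1)$. Hence $\bar g(z-\bar g)\to1$. As $\bar g$ has positive imaginary part, it converges to the Stieltjes transform of the semicircle law. By the variance bound, $u^TRu$ converges in probability to the same limit.

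Consequently, $u^T(zI-a\xi)^{-1}u\to\psi(z)=(z-\sqrt{z^2-4\beta})/(2\beta)$. By the Sherman--Morrison formula, the spectral measure of $\theta uu^T+a\xi$ at $u$ converges weakly in probability to the measure with transform $\psi/(1-\theta\psi)$. Since $\theta>a$, we have $\psi(\theta+\beta/\theta)=1/\theta$, so this measure has an atom at $\theta+\beta/\theta$. Thus $\|\Delta\|_2\geq(\theta+\beta/\theta-o_\P(1))\sqrt{d_n}$, as required. \qed

\subsection{Proof of Corollary~\ref{cor_minimax}}

\emph{Part (a).} It suffices to consider an arbitrary sequence of alternatives, and we may pass to subsequences. The function $p+q-2pq$ is affine in each variable, so its maximum on $[0,\delta]^2$ is attained at a corner and equals $2\delta(1-\delta)$. Hence $\|S\|_{(K)}\leq\|S\|_F\leq m\rho_n^2$, which gives $r_K\leq(1+\epsilon)^{-2}$ and $K^3r_K^K\to0$. If $b\leq\|\Delta\|_2/\log^5n$, then also $K^4\gamma_K\leq2K^4b/\|\Delta\|_2\to0$, and Theorem~\ref{thm_cycle} applies.

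Otherwise,
\[
n\delta^2\geq b^2\geq\frac{\rho_n^2}{\log^{10}n}\geq\frac{n\delta}{m\log^{10}n}.
\]
It follows that $\delta\geq1/(m\log^{10}n)$, and so $b^2\geq n/(m^2\log^{20}n)$.

If $m\geq2$, each row sum in $T_{row}$ has independent terms in $[-1,1]$. Its mean is $\|\Delta_i\|^2$ for the data and zero for a flipped copy. By Hoeffding's inequality, $T_{row}\geq b^2-O_\P(\sqrt n)$ for the data, while it is $O_\P(\sqrt{n\log n})$ for each copy. So the test rejects with probability tending to one.

If $m=1$, then $d\geq b^2=\omega(\log n)$. Also $d\leq\rho_n^2$, and $b^2\leq\delta d$ because $|\Delta_{ij}|\leq\min(\delta,S_{ij})$. Thus $\sqrt d+b^2/\sqrt d\leq(1+\delta)\rho_n$, and Theorem~\ref{thm_bethe} applies.

\emph{Part (b).} Apply Theorem~\ref{thm_lower} with $\theta=1-\epsilon/2$ and with all off-diagonal entries of $P_0$ equal to $\theta\delta$. Then $\kappa\leq2$. Since $n\delta\to\infty$, the entries of $P_\sigma$ and $Q_\sigma$ are at most $(1+o(1))\theta\delta\leq\delta$. Finally, $\|\Delta_\sigma\|_2\geq(1-o(1))\theta^{3/2}\rho_n\geq(1-\epsilon)\rho_n$ for large $n$. \qed

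\end{document}
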